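# How Dark Is Too Dark: Sharp Limits on Evaluating Classifiers with Imputed Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When test labels are missing, a predictive distribution for a classifier metric can be obtained by imputing the labels as independent Bernoulli variables. Existing guarantees take the Bernoulli parameters to be correct, or correct up to independent noise. We ask when *any* rule for learning these parameters from data gives an asymptotically correct predictive distribution. We give a necessary and sufficient condition covering accuracy, precision, recall, $F_1$ and ROC-AUC, for labels missing completely at random or at class-dependent rates. In the first case, accuracy and precision can be imputed correctly exactly when the missing fraction is at most an explicit $R^2$. For the accuracy of a Bayes classifier this threshold is always below one half, whereas recall may have no threshold at all. When the condition fails we determine the best possible coverage, and one algorithm attains it. We also characterise when a single imputation serves all score-based metrics at once. This requires information that the scores leave out, so no calibrator of the scores can achieve it.

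## 1 INTRODUCTION

Labels for a deployed classifier often arrive late or never, yet its performance must still be reported. Dervovic and Cashmore (2025) propose reporting a distribution. Their algorithm, Performance Estimation by Multiple Imputation (PEMI), replaces each missing label by an independent Bernoulli variable and returns the induced law of the metric. They take the Bernoulli parameters from a calibrator, and judge the output by whether the Probability Integral Transform (PIT) of the true metric is uniform.

These parameters are learned from finitely many labels. Their estimation error is shared between datapoints, so it does not average out. One might hope to compensate by choosing different parameters, since nothing in PEMI requires them to be calibrated. This work asks: **when is there any choice of Bernoulli parameters, computable from the data, that makes the predictive distribution correct?**

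We answer this for the two mechanisms in their experiments: Missing Completely at Random (MCAR), and Missing Not at Random (MNAR) with missingness depending on the label. The answer compares the largest variance that independent labels can display with the smallest error variance that any predictor can have.

Theorem 4 shows that a correct imputation exists if and only if the first variance is at least the second. Otherwise it gives the exact optimum of both the coverage and the Wasserstein error of the PIT. Corollary 5 turns the criterion into explicit thresholds. Theorem 7 gives the corresponding criterion for one imputation to serve every score-based metric at every decision threshold. No smoothness of the data distribution is assumed.

**Related Work.** The closest works are Dervovic and Cashmore (2025) and Kivimäki et al. (2025a,b). The latter derive exact distributions of confusion-matrix metrics under perfect calibration. The robustness theorem of the former gives each parameter its own mean-preserving noise, which does not describe a shared estimation error. Volpi et al. (2026) propagate estimation error under label shift with Bayesian models, and assess the intervals empirically.

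It is classical that imputing from a fitted model understates uncertainty (Rubin, 1987; Wang and Robins, 1998). Those results analyse given imputation schemes, whereas we optimise over all independent ones. Cohen (1996) spreads out imputed values to repair a variance estimate. For binary labels the available spread is limited, and is greatest for equal parameters (Hoeffding, 1956).

Our point predictor is an augmented inverse-probability-weighted estimator (Robins et al., 1994). Zou et al. (2026) study related estimators for classifier metrics. Our MNAR regime is a form of label shift, for which moment equations and efficient estimators are known (d'Haultfoeuille, 2010; Tian et al., 2023; Lee et al., 2025). The information bound uses the Hájek–Le Cam method (van der Vaart, 1998). We claim no novelty for these tools. To our knowledge, the existence criteria, the optimal coverage and the imputers attaining them are new.

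## 2 PROBLEM SETUP

Data $\langle X_i,Y_i,M_i\rangle_{i=1}^n$ are iid from $\mathcal D$. The input $X$ lies in a Euclidean space, $Y\in\{0,1\}$ is the label, and $M=1$ means that the label is missing. Let $\overline{\mathcal K}=\{i:M_i=1\}$. A fixed model gives scores $S=\hat y(X)\in[0,1]$ and predictions $\psi=\mathbf 1\{S\ge\tau\}$. Write $\eta=\mathbb P[Y=1\mid X]$ and $\bar\eta=\mathbb E[Y]\in(0,1)$.

**Missing Labels.** We assume $\mathbb P[M=1\mid X,Y]=\phi_Y$, with $\phi_0,\phi_1\in(0,1)$ unknown. There are two regimes.

- **MCAR.** It is known that $\phi_0=\phi_1$. The common value $f$ is the missing fraction.
- **MNAR.** The two rates are unrestricted. For identifiability, $\eta$ is not constant.

Define the odds $o_y=\phi_y/(1-\phi_y)$ and the weight $D=M-(1-M)o_Y$. Then
$$\mathbb E[D\mid X,Y]=0,\qquad \mathbb E[D^2\mid X,Y]=o_Y.\tag{1}$$
A quantity is *observable* if it is a function of the inputs, the flags $M_i$, the known labels and independent auxiliary randomness.

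**Performance Metrics.** Let $Q_n(y)$ be the metric on the whole evaluation set when the missing labels are filled in by $y$. We write $Q_n$ for its value at the true labels. We consider metrics of the form
$$Q_n(y)=h_n(T_n(y)),\qquad T_n(y)=\frac1n\sum_{i\in\overline{\mathcal K}}a_{n,i}\,y_i,$$
subject to two conditions.

1. The $a_{n,i}\in[0,1]^d$ are functions of $X_1,\dots,X_n$, and $\max_i|a_{n,i}-a(X_i)|\to0$ in probability for some function $a$.
2. For a function $q$ of $X$ with values in $[0,1]$, put $t_q=\mathbb E[Maq]$. On a compact convex neighbourhood of the set of all $t_q$, the observable function $h_n$ converges in probability, in $C^1$ norm, to a $C^1$ function $h$.

Let $p=\mathbb P[Y=1\mid X,M=1]$. Then $Q_n$ converges to $\theta=h(t_p)$, and $g=\nabla h(t_p)\cdot a$ measures the influence of one label. We always assume $\mathbb E[g^2\eta(1-\eta)]>0$.

A *score metric* is one for which $a$ depends only on $S$, and $S_i\le S_j$ implies $a_{n,i}\le a_{n,j}$ coordinatewise. The five usual metrics are score metrics. To see this, take $a_{n,i}=\langle1,\psi_i,(\mathrm{rank}_i-\frac12)/n\rangle$, using midranks for ties. Put $\kappa_n=\frac1n\sum_i\psi_i$ and $u=\frac1n\sum_{i=1}^na_{n,i}y_i$, which is $T_n(y)$ plus an observable vector.

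| Accuracy | Precision | Recall | $F_1$ | ROC-AUC |
|---|---|---|---|---|
| $1-\kappa_n-u_1+2u_2$ | $\dfrac{u_2}{\kappa_n}$ | $\dfrac{u_2}{u_1}$ | $\dfrac{2u_2}{u_1+\kappa_n}$ | $\dfrac{u_3-u_1^2/2}{u_1(1-u_1)}$ |

The known labels keep $u_1$ away from $0$ and $1$. For precision we assume $\mathbb P[\psi=1]>0$.

**Imputers.** An *imputer* is any sequence of observable vectors $q\in[0,1]^{\overline{\mathcal K}}$. Its predictive cdf $\widehat F_n$ is the conditional cdf of $Q_n(\widetilde Y)$, where the $\widetilde Y_i\sim\mathcal B(q_i)$ are independent. This is the output of PEMI with infinitely many imputations.

The PIT is $U_n=\widehat F_n(Q_n)$. The central interval of nominal level $2\Phi(z)-1$ covers the truth on the event
$$E_n(z)=\{\Phi(-z)\le U_n\le\Phi(z)\}.$$

**Validity.** An imputer with the function $p$ built in has an asymptotically uniform PIT at that one distribution. As usual in asymptotic statistics, we exclude this by also testing at nearby distributions.

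A *local perturbation* is a sequence $\mathcal D_n$ in the same regime such that, uniformly,
$$\frac{\mathrm d\mathcal D_n}{\mathrm d\mathcal D}=1+\frac{s}{\sqrt n}+O(1/n),\qquad s=\alpha(X,Y)+\beta_YD.$$
Here $\alpha$ is bounded with mean zero, and $\beta_0=\beta_1$ under MCAR. We call $s$ the *direction*. Every direction occurs, through the density $(1+\alpha/\sqrt n)(1+\beta_YD/\sqrt n)$. Define
$$\mathrm{cov}(z)=\inf\liminf_n\mathbb P_{\mathcal D_n}[E_n(z)],\qquad \mathrm{err}=\sup\limsup_n \mathrm d_{W_1}(U_n,\mathcal U[0,1]),$$
where the infimum and supremum run over local perturbations, and $\mathrm d_{W_1}$ is the Wasserstein-1 distance between laws. The imputer is **valid** if $\mathrm{err}=0$.

## 3 TWO VARIANCES

All proofs are in Appendix B.

**The Variance an Imputer Can Display.** Put
$$\mu_n(q)=h_n(T_n(q)),\qquad \sigma_n^2(q)=\frac1n\sum_{i\in\overline{\mathcal K}}\big(\nabla h_n(T_n(q))\cdot a_{n,i}\big)^2q_i(1-q_i).$$

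**Lemma 1.** *For every imputer, the Lévy distance between the conditional law of $\sqrt n(Q_n(\widetilde Y)-\mu_n)$ and $\mathcal N(0,\sigma_n^2)$ tends to zero in probability.*

Our results therefore apply equally to the approximation $\mathcal N(\mu_n,\sigma_n^2/n)$, which for confusion-matrix metrics is the PEMI-Gauss algorithm.

A valid imputer must get the limiting value of the metric right, but it may get everything else wrong, including the class prevalence. This motivates the *capacity*
$$V_{\rm cap}=\max\{\sigma^2(q):h(t_q)=\theta\},\qquad \sigma^2(q)=\mathbb E\big[M(\nabla h(t_q)\cdot a)^2q(1-q)\big].$$

**The Error No Method Can Avoid.** For positive weights $w=\langle w_0,w_1\rangle$, define the strictly concave function
$$v_w(u)=\frac{w_0w_1u(1-u)}{w_0(1-u)+w_1u}.$$
Since $1/v_w(u)=1/(w_1u)+1/(w_0(1-u))$, we have $v_\phi<v_o$ on $(0,1)$. The true parameters $p$ display the variance $V_0=\sigma^2(p)=\mathbb E[g^2v_\phi(\eta)]>0$.

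Let $\Delta=v_o(\bar\eta)-\mathbb E[v_o(\eta)]$. Set $\lambda=0$ under MCAR and $\lambda=1/\Delta$ under MNAR, and define
$$V_{\rm err}=\mathbb E[g^2v_o(\eta)]+\lambda\,\big(\mathbb E[g\,v_o(\eta)]\big)^2.\tag{2}$$
The second term is the cost of not knowing how the two missingness rates differ. Under MCAR, $V_{\rm err}=V_0/(1-f)$.

Appendix B.3 constructs observable pseudo-labels $N_i$, variance terms $\hat v_i$ and an estimate $\hat\lambda$. They use a pilot subsample of size $O(n^{1/3})$ and do not depend on the metric. From them we form
$$\widehat T=\frac1n\sum_{i=1}^na_{n,i}N_i,\qquad \hat\theta=h_n(\widehat T),\qquad \widehat V=\frac1n\sum_i\hat g_i^2\hat v_i+\hat\lambda\Big(\frac1n\sum_i\hat g_i\hat v_i\Big)^2,$$
where $\hat g_i=\nabla h_n(\widehat T)\cdot a_{n,i}$.

**Lemma 2.** *Under every local perturbation, $\sqrt n(Q_n-\hat\theta)\Rightarrow\mathcal N(0,V_{\rm err})$ and $\widehat V\to V_{\rm err}$ in probability.*

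Lemma 10 (Appendix) shows that no predictor improves on $V_{\rm err}$. By Lemma 2, the predictive distribution $\mathcal N(\hat\theta,\widehat V/n)$ always has an asymptotically uniform PIT. Every impossibility below is thus caused by the independence of the imputed labels.

**Calibration Is Not Enough.** Call an imputer *score-consistent* if, for every $x$,
$$\frac1n\sum_{i\in\overline{\mathcal K}}(q_i-Y_i)\mathbf 1\{S_i\ge x\}\to0\quad\text{in probability}.$$
This holds for every calibrator that converges in $L^1$ to $\mathbb P[Y=1\mid S,M=1]$. A calibrator sees the inputs only through their scores, so for it we may take $X=S$.

**Proposition 3.** *Let $X=S$. For every score-consistent imputer and every score metric,*
$$\mathrm{cov}(z)\le2\Phi\Big(z\sqrt{V_0/V_{\rm err}}\Big)-1<2\Phi(z)-1.$$
*Under MCAR the bound is $2\Phi(z\sqrt{1-f})-1$.*

## 4 IMPUTATION FOR ONE METRIC

Proposition 3 suggests giving up on the individual probabilities and matching only the centre and variance of the metric.

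> **Algorithm 1: Variance-Matched Imputation**
>
> **Input:** the metric, $\hat\theta$ and $\widehat V$. **Output:** Bernoulli parameters $q$.
>
> 1. Restrict to the vectors $q\in[0,1]^{\overline{\mathcal K}}$ with $\mu_n(q)=\hat\theta$.
> 2. Return the lexicographically first one minimising $|\sigma_n^2(q)-\widehat V|$.

Here and below, an algorithm returns $q_i=\frac12$ if one of its steps is undefined. For precision, a minimiser is easy to describe. Give every missing predicted positive the same parameter. If the variance is too large, move parameters towards $0$ and $1$ while keeping their sum fixed.

**Theorem 4 (Sharp Criterion).** *In either regime, let $\rho=\sqrt{V_{\rm cap}/V_{\rm err}}$.*

1. *If $\rho\ge1$, Algorithm 1 is valid and $\sigma_n^2\to V_{\rm err}$ in probability.*
2. *If $\rho<1$, every imputer satisfies, for all $z>0$,*
$$\mathrm{cov}(z)\le2\Phi(\rho z)-1,\qquad \mathrm{err}\ge\frac14-\frac{\arctan\rho}{\pi}.$$
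*Algorithm 1 attains both bounds.*

So independent imputation is either valid at the optimal width or cannot be valid at all. The algorithm need not know which case holds.

**Explicit Thresholds.** Let $C=\mathbf 1\{Y=\psi\}$, and define
$$R^2_{\rm acc}=\frac{\mathbb V[\mathbb E[C\mid X]]}{\mathbb V[C]},\qquad R^2_{\rm prec}=\frac{\mathbb V[\eta\mid\psi=1]}{\mathbb V[Y\mid\psi=1]}.$$
For recall, let $r=\mathbb P[\psi=1\mid Y=1]$, $\kappa=\mathbb P[\psi=1]$, and
$$\gamma=\frac{\bar\eta\, r(1-r)}{\kappa(1-\kappa)},\qquad \nu=\frac{\mathbb E[\eta(1-\eta)(\psi-r)^2]}{\bar\eta\, r(1-r)},\qquad x_{\max}=\frac1{\max_j\mathbb P[Y=1\mid\psi=j]}.$$

**Corollary 5.** *Consider the MCAR regime.*

1. *For accuracy and for precision, $\rho^2=(1-f)/(1-R^2)$. A valid imputer exists if and only if $f\le R^2$.*
2. *If $\psi$ is a Bayes classifier, then $R^2_{\rm acc}\le1-1/(2\,\mathbb E[C])<\frac12$. The constant $\frac12$ is best possible.*
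3. *For recall,*
$$\rho^2=\max_{0\le x\le x_{\max}}\frac{(1-f)(x-\gamma x^2)}{\nu\,(1-f+fx)^2}.$$
*A valid imputer exists for every $f\in(0,1)$ if and only if $\nu\le\frac14$.*

Recall behaves differently because its denominator depends on the labels. By imputing too few positives, one can increase the influence of each label without changing the recall.

All labels available to the imputer are counted in $n$. For accuracy and precision, leaving some labelled points out of the metric changes it by an observable increasing affine map, which preserves the PIT. A separate calibration set therefore just lowers $f$.

**Fixed Distributions.** The impossibility persists without local perturbations.

**Proposition 6.** *Consider accuracy or precision under MCAR. Obtain $\mathcal D^x$ from $\mathcal D$ by adding $xg$ to the log-odds of $\eta$. For any imputer and Lebesgue-almost every $x$ with $f>R^2(\mathcal D^x)$, the PIT under the fixed distribution $\mathcal D^x$ does not converge to $\mathcal U[0,1]$.*

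## 5 IMPUTATION FOR ALL METRICS

One attraction of PEMI is that the same parameters are used for every metric, whereas Algorithm 1 is tailored to a single metric. We now determine when tailoring is unnecessary. Define three functions of the score:
$$c=\mathbb E[Y\mid S],\qquad K=v_\phi(c),\qquad H=\mathbb E[v_o(\eta)\mid S].$$
Informally, $K$ is the variance available at each score and $H$ is the variance required there.

The next algorithm is a histogram method with narrow bins. It displays all the available variance, and adds noise to the bin totals to use up the surplus.

> **Algorithm 2: Noisy Binning**
>
> **Input:** the scores, flags, $N_i$, $\hat v_i$ and $\hat\lambda$. **Output:** Bernoulli parameters $q$.
>
> 1. Sort the non-pilot points by score, breaking ties by index. Cut them into consecutive blocks $B$ with $n^{1/3}\le|B|\le3n^{1/3}$.
> 2. Set $m_B=\sum_{i\in B}M_i$, $N_B=\sum_{i\in B}N_i$, and
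> $$\widehat K_B=\frac{N_B(1-N_B/m_B)}{|B|},\qquad \widehat H_B=\frac1{|B|}\sum_{i\in B}\hat v_i,\qquad \Lambda_B=(\widehat K_B-\widehat H_B)^+.$$
> 3. Let $\hat x$ be the least $x\ge1/n$ with $\frac{\hat\lambda}n\sum_B|B|\widehat H_B^2/(\Lambda_B+x)\le1$.
> 4. Draw a centred Gaussian vector with
> $$\operatorname{Cov}[Z_B,Z_{B'}]=|B|(\Lambda_B+\hat x)\mathbf 1\{B=B'\}-\tfrac{\hat\lambda}{n}|B||B'|\widehat H_B\widehat H_{B'}.$$
> 5. Return $q_i=(N_B+Z_B)/m_B$, clipped to $[0,1]$, for missing $i\in B$. Use $q_i=\frac12$ on the pilot.

Step 3 and the Cauchy–Schwarz inequality make the matrix in Step 4 positive semidefinite.

**Theorem 7 (Simultaneous Validity).** *Suppose $\eta$ is bounded away from $0$ and $1$. There is an imputer that is valid for every score metric if and only if the following holds.*

- *Under MCAR:* $\displaystyle f\le\frac{\mathbb V[\eta\mid S]}{\mathbb V[Y\mid S]}$ *almost surely.*
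- *Under MNAR:* $K>H$ *almost surely, and* $\displaystyle\mathbb E\Big[\frac{H^2}{K-H}\Big]\le\Delta$.

*Whenever the condition holds, Algorithm 2 is such an imputer.*

The mean of $\mathbb V[\eta\mid S]$ is the model's *grouping loss* (Kull and Flach, 2015), the signal that its score fails to capture. A universal imputation is thus possible only when the model leaves enough signal unused at almost every score.

If $\eta$ is a function of $S$, then $K=v_\phi(c)<v_o(c)=H$, and the condition fails at all missingness rates. This applies to a perfect probabilistic model. Taking $X=S$, it also applies to any model whose imputer sees only scores.

## 6 WORKED EXAMPLE

**Setup.** Let $X=S=\eta\sim\mathcal U[0,1]$, $\tau=\frac12$ and $\phi_0=\phi_1=f$. In the MNAR columns below the two rates are equal, but the analyst may not assume so.

Accuracy, precision and recall all equal $\frac34$. The function $\eta(1-\eta)$ integrates to $\frac1{12}$ over each predicted class, and $\mathbb V[\eta]=\frac1{12}$. Also $\gamma=\frac38$, $\nu=\frac59$ and $x_{\max}=\frac43$.

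**Results.** Corollary 5 and (2) give the following exact values.

| Metric | $\rho^2$, MCAR | Valid imputer exists | $\rho^2$, MNAR | Valid imputer exists |
|---|---|---|---|---|
| Accuracy | $9(1-f)/8$ | $f\le1/9$ | $9(1-f)/8$ | $f\le1/9$ |
| Precision | $9(1-f)/8$ | $f\le1/9$ | $9(1-f)/16$ | never |
| Recall | $18/(15+25f)$ | $f\le3/25$ | $18/(21+35f)$ | never |

For accuracy, the best coverage of a nominal 95% interval is 91.8% at $f=0.3$, 85.8% at $f=0.5$ and 48.9% at $f=0.9$. For precision under MNAR it is below 86% however small $f$ is.

These limits are compatible with the good MCAR results of Dervovic and Cashmore (2025). Their calibration set has at least three labels per missing label, which corresponds roughly to $f\le\frac14$. At $\rho^2=\frac34$ the Wasserstein bound is $0.023$. This is below the expected sampling error, about $0.029$, of an empirical cdf built from their 120 PIT values.

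## 7 CONCLUSION

We have determined when independent Bernoulli imputation can give a correct predictive distribution for a classifier metric, and how close it can come otherwise. A consistent calibrator of the scores undercovers. Deliberately altered parameters repair this exactly when $V_{\rm cap}\ge V_{\rm err}$. Beyond that point independence must be dropped, for instance by reporting $\mathcal N(\hat\theta,\widehat V/n)$ directly.

Our results are asymptotic, and we have not tested the algorithms empirically. Directions for future work include:

- Finite-sample versions of Theorems 4 and 7.
- Missingness that depends on the inputs through an unknown function.
- Multi-class metrics, with independent categorical imputations.

## A Classical Results

**Berry–Esseen.** A sum of independent centred variables, each bounded by $b$ and with total variance $\sigma^2$, is within Kolmogorov distance $b/\sigma$ of $\mathcal N(0,\sigma^2)$.

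**Stone (1977).** There is a nearest-neighbour estimate $\hat\xi$ with values in $[0,1]$ such that, for every law of a Euclidean $X$ and a binary $Y$, $\mathbb E[(\hat\xi(X)-\mathbb E[Y\mid X])^2]\to0$ as the training sample grows.

**Le Cam's lemmas** (van der Vaart, 1998, Section 6.2). Suppose a log-likelihood ratio $\ell_n$ converges to $\mathcal N(-\sigma^2/2,\sigma^2)$ under the base law. Then events of vanishing base probability have vanishing probability under the alternative. If also $\langle A_n,\ell_n\rangle\Rightarrow\langle A,\ell\rangle$, then under the alternative $A_n$ converges to the law $\mathbb E[\mathbf 1\{A\in\cdot\}e^\ell]$. In particular, the limit is unchanged if $\langle A,\ell\rangle$ is Gaussian with zero covariance.

These lemmas apply to local perturbations. The $O(1/n)$ term in the density has mean zero, so Taylor expansion gives
$$\ell_n=n^{-1/2}\textstyle\sum_is_i-\frac12\mathbb E[s^2]+o_P(1).\tag{3}$$

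## B Proofs and Ancillary Results

Limits are under $\mathcal D$ unless stated otherwise, and "w.h.p." means with probability tending to one. By Le Cam's lemmas, w.h.p. and $o_P$ statements carry over to every local perturbation.

### B.1 Attainable Variances

**Lemma 8.** *Fix $\epsilon>0$.*

1. *There is $\delta>0$ such that, w.h.p., every $q$ with $|\mu_n(q)-\theta|\le\delta$ has $\sigma_n^2(q)\le V_{\rm cap}+\epsilon$.*
2. *If $\hat\theta\to\theta$ in probability, then w.h.p. $\{\sigma_n^2(q):\mu_n(q)=\hat\theta\}$ contains $[\epsilon,V_{\rm cap}-\epsilon]$.*

*Proof.* The $[0,1]$-valued functions of $X$ form a weakly compact subset of $L^2$, on which $q\mapsto t_q$ is weakly continuous. For $w\in\mathbb R^d$, the functional $\mathbb E[M(w\cdot a)^2q(1-q)]$ is concave and norm-continuous, hence weakly upper semicontinuous. It is continuous in $w$ uniformly in $q$, so $\sigma^2(q)$ is weakly upper semicontinuous too. It follows that $V_{\rm cap}$ is attained, and that
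$$\sup\{\sigma^2(q):|h(t_q)-\theta|\le\delta\}\downarrow V_{\rm cap}\quad\text{as }\delta\downarrow0.\tag{4}$$

*Part 1.* The set
$$\mathcal C(w)=\{\langle t_q,x\rangle:0\le x\le\mathbb E[M(w\cdot a)^2q(1-q)]\}$$
is compact and convex. Its support function at $\langle u,u_0\rangle$ is
$$\mathbb E\Big[M\max_{0\le q\le1}\big\{q\,u\cdot a+u_0^+(w\cdot a)^2q(1-q)\big\}\Big].$$
Define $\mathcal C_n(w)$ in the same way from sample averages, the $a_{n,i}$ and vectors $q\in[0,1]^{\overline{\mathcal K}}$. Its support function is the corresponding sample average.

The integrand is Lipschitz in $\langle a,u,u_0,w\rangle$ on bounded sets. By the law of large numbers on finite nets, the support functions converge uniformly on bounded sets. Hence $\mathcal C_n(w)\to\mathcal C(w)$ in Hausdorff distance, in probability and uniformly for bounded $w$. In particular, w.h.p. every $T_n(q)$ lies in the neighbourhood on which $h_n$ converges.

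Now take $w=\nabla h_n(T_n(q))$. For each vector $q$ we obtain a function $q'$ with
$$t_{q'}=T_n(q)+o_P(1),\qquad \sigma^2(q')\ge\sigma_n^2(q)-o_P(1),$$
uniformly in $q$. Then $h(t_{q'})=\mu_n(q)+o_P(1)$, and (4) gives the claim.

*Part 2.* Let $q^*$ attain $V_{\rm cap}\ge V_0>0$. For small $|x|$, the function
$$q^x=q^*+x\,(\nabla h(t_{q^*})\cdot a)\,q^*(1-q^*)$$
takes values in $[0,1]$. The derivative of $h(t_{q^x})$ at $x=0$ is $V_{\rm cap}>0$. So there is $x_0>0$ such that $h(t_{q^{-x_0}})<\theta<h(t_{q^{x_0}})$, and $\sigma^2(q^x)>V_{\rm cap}-\epsilon/2$ for $|x|\le x_0$.

By the law of large numbers and the intermediate value theorem, w.h.p. one of the vectors $q_i=q^x(X_i)$ has $\mu_n(q)=\hat\theta$ and $\sigma_n^2(q)>V_{\rm cap}-\epsilon$.

The polytope $\{q'\in[0,1]^{\overline{\mathcal K}}:T_n(q')=T_n(q)\}$ has a vertex with at most $d$ fractional coordinates. At that vertex $\sigma_n^2=O_P(1/n)$. On the segment joining it to $q$, the centre $\mu_n$ is constant and $\sigma_n^2$ takes every intermediate value. ∎

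**Proof of Lemma 1.** The vector $\sqrt n(T_n(\widetilde Y)-T_n(q))$ has conditional second moment at most $d$. Since $\nabla h_n$ converges uniformly to a uniformly continuous function, we may linearise $h_n$ at $T_n(q)$ with error $o_P(1)$.

The linear term is a sum of conditionally independent centred variables of size $O_P(n^{-1/2})$, with total variance $\sigma_n^2$. If $\sigma_n\ge n^{-1/4}$, apply Berry–Esseen. Otherwise, Chebyshev's inequality shows that both laws concentrate at zero. ∎

As $\sigma_n$ is bounded in probability, Lemma 1 implies
$$\sqrt n\,|Q_n-\mu_n|\le z\sigma_n+o_P(1)\quad\text{on }E_n(z).\tag{5}$$

### B.2 The Optimal Residual

Put
$$\omega=\frac{o_1\eta}{o_0(1-\eta)+o_1\eta},\qquad \bar\omega=\frac{o_1\bar\eta}{o_0(1-\bar\eta)+o_1\bar\eta}.$$
Direct calculation gives
$$\mathbb E[o_Y(Y-\omega)\mid X]=0,\qquad \mathbb E[o_Y(Y-\omega)^2\mid X]=v_o(\eta).\tag{6}$$
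The same identities hold unconditionally with $\bar\omega$ and $\bar\eta$. Subtracting yields
$$\mathbb E[o_Y(\omega-\bar\omega)]=0,\qquad \mathbb E[o_Y(\omega-\bar\omega)^2]=\Delta.\tag{7}$$
For a bounded function $g$ of $X$, define
$$\delta_g=\lambda\,\mathbb E[g\,v_o(\eta)],\qquad e_g=g(Y-\omega)-\delta_g(\omega-\bar\omega).$$
Let $O$ denote the observed part of one datapoint.

**Lemma 9.** *The following hold.*

1. *$\mathbb E[(De_g)^2]=V_{\rm err}$.*
2. *$\mathbb E[e_g]=0$, and under MNAR $\mathbb E[e_g\mid Y]=0$. Moreover $\mathbb E[De_g\,s]=0$ for every direction $s$.*
3. *The function $s^*=o_Y(g+\delta_g)(Y-\omega)+\delta_g(Y-\bar\omega)D$ is a direction, and $\mathbb E[s^*+De_g\mid O]=0$.*

*Proof.* By (1), (6) and (7),
$$\mathbb E[(De_g)^2]=\mathbb E[o_Ye_g^2]=\mathbb E[g^2v_o(\eta)]+\delta_g^2\Delta=V_{\rm err}.$$

The same identities give $\mathbb E[o_Ye_g]=0$ and $\mathbb E[o_YYe_g]=\mathbb E[gv_o(\eta)]-\delta_g\Delta$. Under MCAR, $o_Y$ is constant. Under MNAR, the second expression vanishes as well. This proves the claims about the means of $e_g$. By (1), $\mathbb E[De_gs]=\mathbb E[o_Y\beta_Ye_g]=0$.

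The first term of $s^*$ has mean zero by (6), and $\delta_g=0$ under MCAR. So $s^*$ is a direction. Since $o_Y+D=M(1+o_Y)$,
$$s^*+De_g=M(1+o_Y)(g+\delta_g)(Y-\omega).$$
This vanishes when $M=0$. Its mean given $X$ is zero by (6), because $\phi_y(1+o_y)=o_y$. Hence its mean given $X$ and $M=1$ is zero too. ∎

### B.3 Proof of Lemma 2

*The pilot.* Set aside two groups of $\lceil n^{1/3}\rceil$ points. On the labelled points of the first, fit Stone's estimate $\hat\xi$ of $\xi=\mathbb P[Y=1\mid X,M=0]$. It is consistent in $L^2$ of the law of $X$, as $\mathbb P[M=0\mid X]$ is bounded below.

Given a set $I$ of other points, define $\hat o$ under MNAR by the two linear equations
$$\sum_{i\in I}\langle1,\hat\xi(X_i)\rangle\big(M_i-(1-M_i)\hat o_{Y_i}\big)=0.\tag{8}$$
Under MCAR, use only the first equation and impose $\hat o_0=\hat o_1$.

The normalised matrix of (8) converges to one with columns
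$$\mathbb P[M=0,Y=y]\,\big\langle1,\ \mathbb E[\xi\mid M=0,Y=y]\big\rangle.$$
Under MNAR this is invertible, because $\operatorname{Cov}[\xi,Y\mid M=0]=\mathbb V[\xi\mid M=0]>0$. At the true odds, the summands of (8) are bounded, centred and iid given $\hat\xi$. Thus $\hat o-o=O_P(|I|^{-1/2})$ in both regimes.

First let $I$ be the second pilot group. The odds of $\omega$ equal the odds of $\xi$ multiplied by $o_1(1+o_1)/(o_0(1+o_0))$. Plugging in gives an $L^2$-consistent estimate $\hat\omega$, with values in $[0,1]$, that depends only on the pilot.

Then recompute $\hat o$ with $I$ the set of non-pilot points. The pilot contributes $o(\sqrt n)$ to any sum of bounded terms. We set $N_i=\hat v_i=0$ there and omit it from the sums below.

*Pseudo-labels.* Write $\hat\omega_i=\hat\omega(X_i)$, $\widehat D_i=M_i-(1-M_i)\hat o_{Y_i}$ and $\hat w_i=(1-M_i)\hat o_{Y_i}(1+\hat o_{Y_i})$. Under MCAR set $\hat\lambda=0$. Under MNAR set $1/\hat\lambda=\min_x\frac1n\sum_i\hat w_i(\hat\omega_i-x)^2$. Define $\hat v_i=\hat w_i(Y_i-\hat\omega_i)^2$ and
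$$N_i=M_i\hat\omega_i+(1-M_i)\hat o_{Y_i}(Y_i-\hat\omega_i)+\hat\lambda\,\hat v_i\cdot\frac1n\sum_j\widehat D_j\hat\omega_j.\tag{9}$$

Let $g_{n,i}$ be uniformly bounded functions of the inputs with $\max_i|g_{n,i}-g(X_i)|=o_P(1)$, where $g$ is for now any bounded function. We have $\mathbb E[(1-M)o_Y(1+o_Y)\mid X,Y]=o_Y$. Also $\frac1n\sum_i(\hat\omega_i-\omega(X_i))^2=o_P(1)$, by Markov's inequality given the pilot. So (6) and (7) give
$$\hat\lambda=\lambda+o_P(1),\qquad \frac1n\sum_ig_{n,i}\hat v_i=\mathbb E[g\,v_o(\eta)]+o_P(1).\tag{10}$$

*Expansion.* Put $\hat\delta=\hat\lambda\,\frac1n\sum_ig_{n,i}\hat v_i=\delta_g+o_P(1)$. Since $\sum_i\widehat D_i=0$ by (8), definition (9) gives
$$\sum_ig_{n,i}(M_iY_i-N_i)=\sum_i\widehat D_i\hat e_i,\qquad \hat e_i=g_{n,i}(Y_i-\hat\omega_i)-\hat\delta(\hat\omega_i-\bar\omega).$$
We make three replacements on the right, each at a cost of $o_P(\sqrt n)$.

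1. Replace $\widehat D_i$ by $D_i$. The change is $\sum_y(\hat o_y-o_y)\sum_i(1-M_i)\mathbf 1\{Y_i=y\}\hat e_i$. The first factor is $O_P(n^{-1/2})$. By Lemma 9(2), each inner sum is $o_P(n)$ under MNAR. Under MCAR the two terms merge, and the merged sum is $o_P(n)$.
2. Replace $\hat\delta$ by $\delta_g$. The change is $o_P(1)$ times $\sum_iD_i(\hat\omega_i-\bar\omega)=O_P(\sqrt n)$.
3. Replace $g_{n,i}$ and $\hat\omega_i$ by $g(X_i)$ and $\omega(X_i)$. Given the pilot and all $\langle X_i,Y_i\rangle$, the $D_i$ are independent, bounded and centred. So the change has conditional mean zero and conditional variance $o_P(n)$.

Apply this to each coordinate of $a_{n,i}$ and linearise $h_n$ at $t_p$. As $e_g$ is linear in $g$, we obtain, for $g=\nabla h(t_p)\cdot a$,
$$\sqrt n(Q_n-\hat\theta)=n^{-1/2}\sum_iD_i\,e_g(X_i,Y_i)+o_P(1).\tag{11}$$
By Lemma 9, this is asymptotically $\mathcal N(0,V_{\rm err})$, jointly Gaussian with (3) and uncorrelated with it. The limit is therefore the same under every local perturbation. Consistency of $\widehat V$ follows from (10). ∎

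### B.4 The Information Bound

Fix any local perturbations $\mathbb P_{n,t}$ with directions $ts^*$, for $t\in\mathbb R$. Let $\mathbb E_t$ denote the average over $t\sim\mathcal N(0,L^2)$.

**Lemma 10.** *There are constants $V_L$, tending to $V_{\rm err}$ as $L\to\infty$, with the following property. Let $\tilde\theta_n$ be observable. Every subsequence has a further subsequence along which, for all $w,L>0$,*
$$\mathbb E_t\limsup_n\mathbb P_{n,t}\big[\sqrt n\,|Q_n-\tilde\theta_n|\le w\big]\le2\Phi\big(w/\sqrt{V_L}\big)-1.$$

*Proof.* Define
$$\zeta=\mathbb E[s^*\mid O],\qquad \Gamma=s^*-\zeta,\qquad G=Mg(Y-p),\qquad J=\mathbb E[\zeta^2].$$
Both $G$ and $\Gamma$ are centred given $O$, and $\mathbb E[G^2]=V_0$. Since $De_g-\mathbb E[De_g\mid O]=G$, Lemma 9(3) gives $De_g=G-\zeta$. Parts 1 and 2 of that lemma then yield
$$V_{\rm err}=V_0+J,\qquad \mathbb E[G\Gamma]=J.$$
Set $V_L=V_0+J^2/(J+L^{-2})$.

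Let $G_n,\Gamma_n,\zeta_n$ be the sums of these variables over the sample, divided by $\sqrt n$. Linearising $h_n$ gives
$$\sqrt n(Q_n-\tilde\theta_n)=G_n-b_n+o_P(1),\qquad b_n=\sqrt n(\tilde\theta_n-\mu_n(p)).$$
With $\mathcal D$ fixed, $b_n$ and $\zeta_n$ are observable. Given the observables, $\langle G_n,\Gamma_n\rangle$ is a normalised sum of independent bounded centred vectors whose average covariance converges. Its conditional law therefore tends to a fixed Gaussian.

Regard $b_n$ as an element of the compact interval $[-\infty,\infty]$. Along a further subsequence,
$$\langle b_n,\zeta_n,G_n,\Gamma_n\rangle\Rightarrow\langle b,Z,G',\Gamma'\rangle.$$
Here $Z\sim\mathcal N(0,J)$. The pair $\langle G',\Gamma'\rangle$ is centred Gaussian, has the covariance of $\langle G,\Gamma\rangle$, and is independent of $\langle b,Z\rangle$.

By (3), the limit under $\mathbb P_{n,t}$ is obtained by tilting with
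$$\exp\big(tZ-t^2J/2\big)\cdot\exp\big(t\Gamma'-t^2\mathbb E[\Gamma^2]/2\big).$$
The second factor shifts $G'$ by $tJ$. Put $\Psi(x)=\mathbb P[|G'-x|\le w]$, with $\Psi(\pm\infty)=0$. The portmanteau theorem gives
$$\limsup_n\mathbb P_{n,t}\big[\sqrt n|Q_n-\tilde\theta_n|\le w\big]\le\mathbb E\big[e^{tZ-t^2J/2}\,\Psi(b-tJ)\big].$$

Now average over $t$ with $\langle b,Z\rangle$ fixed. The measure $e^{tZ-t^2J/2}\mathcal N(0,L^2)(\mathrm dt)$ is a number $m(Z)$ times a Gaussian law of variance $1/(J+L^{-2})$. Under this law, the mean of $\Psi(b-tJ)$ is the probability that a Gaussian of variance $V_L$ lies within $w$ of $b$. That is at most $2\Phi(w/\sqrt{V_L})-1$. Finally, $\mathbb E[m(Z)]=1$ by Fubini's theorem. ∎

Say that $V$ *bounds* an imputer if, for each $\epsilon>0$, there is $\delta>0$ with
$$\mathbb P\big[|\mu_n-\theta|\le\delta,\ \sigma_n^2>V+\epsilon\big]\to0.$$
On $E_n(z)$, inequality (5) gives $\mu_n=\theta+o_P(1)$, and hence $\sqrt n|Q_n-\mu_n|\le z\sqrt V+o_P(1)$. Apply Lemma 10 with $\tilde\theta_n=\mu_n$ and let $w\downarrow z\sqrt V$. Along the subsequence it provides,
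$$\mathbb E_t\limsup_n\mathbb P_{n,t}[E_n(z)]\le2\Phi\big(z\sqrt{V/V_L}\big)-1\quad\text{for all }z,L>0.\tag{12}$$
Letting $L\to\infty$ gives
$$\mathrm{cov}(z)\le2\Phi\big(z\sqrt{V/V_{\rm err}}\big)-1.\tag{13}$$

### B.5 Proof of Theorem 4

*Impossibility.* By Lemma 8(1), $V_{\rm cap}$ bounds every imputer, so (13) gives the coverage bound.

The function $|u-\frac12|$ is 1-Lipschitz and has mean $\frac14$ under $\mathcal U[0,1]$. Therefore
$$\mathrm d_{W_1}(U_n,\mathcal U[0,1])\ge\mathbb E|U_n-\tfrac12|-\tfrac14=\int_0^\infty\big(1-\mathbb P[E_n(z)]\big)\,\mathrm d\Phi(z)-\tfrac14.$$
Apply Fatou's lemma and (12), then let $L\to\infty$. This gives
$$\mathrm{err}\ge\int_0^\infty2\Phi(-\rho z)\,\mathrm d\Phi(z)-\frac14.$$
The integral is the standard Gaussian measure of $\{z_1>0,\ |z_2|>\rho z_1\}$. By rotational symmetry, it equals $\frac12-\frac1\pi\arctan\rho$.

*Attainment.* By Lemmas 2 and 8(2), Algorithm 1 has $\mu_n=\hat\theta$ w.h.p., and $\sigma_n^2\to\min\{V_{\rm cap},V_{\rm err}\}>0$. The upper bound on $\sigma_n^2$ here uses Lemma 8(1).

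Put $\rho'=\min\{\rho,1\}$. By Lemmas 1 and 2, under every local perturbation $U_n\Rightarrow\Phi(Z/\rho')$ with $Z$ standard normal. This limit is uniform if $\rho\ge1$. Otherwise its coverage is $2\Phi(\rho z)-1$, and its distance from uniform is
$$\int_{-\infty}^\infty|\Phi(\rho z)-\Phi(z)|\,\mathrm d\Phi(z)=\frac14-\frac{\arctan\rho}{\pi}.\qquad∎$$

### B.6 Proofs of Corollary 5 and Proposition 6

Under MCAR, $V_{\rm err}=\frac f{1-f}\mathbb E[g^2\eta(1-\eta)]$.

*Accuracy and precision.* For accuracy, $g^2=1$. Put $q'=\psi q+(1-\psi)(1-q)$. The constraint $h(t_q)=\theta$ reads $\mathbb E[q']=\mathbb E[C]$, and $\sigma^2(q)=f\,\mathbb E[q'(1-q')]$. By Jensen's inequality a constant $q'$ is optimal, so $V_{\rm cap}=f\,\mathbb V[C]$. Moreover,
$$\mathbb E[\eta(1-\eta)]=\mathbb E[\mathbb V[C\mid X]]=(1-R^2_{\rm acc})\mathbb V[C],$$
which gives the formula for $\rho^2$. For precision, $g=\psi/\kappa$, and the same argument applies to $q$ and $Y$ conditionally on $\psi=1$.

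*Bayes classifiers.* Here $u=\mathbb E[C\mid X]\ge\frac12$. So $\mathbb E[u(1-u)]\ge\frac12(1-\mathbb E[C])$, that is, $1-R^2_{\rm acc}\ge1/(2\mathbb E[C])$. Our non-degeneracy assumption gives $\mathbb E[C]<1$. Equality holds when $u\in\{\frac12,1\}$, and then $\mathbb E[C]$ can be arbitrarily close to $1$.

*Recall.* Non-degeneracy gives $0<r<1$. The constraint says that, for some $x\in[0,x_{\max}]$,
$$\mathbb E[\psi q]=x\bar\eta r,\qquad \mathbb E[(1-\psi)q]=x\bar\eta(1-r).$$
In that case $\nabla h(t_q)\cdot a=(\psi-r)/(\bar\eta(1-f+fx))$. For fixed $x$, Jensen's inequality shows that the best $q$ is constant on each predicted class. Substitution gives
$$\sigma^2(q)=\frac{f\,r(1-r)}{\bar\eta}\cdot\frac{x-\gamma x^2}{(1-f+fx)^2},\qquad V_{\rm err}=\frac{f\,r(1-r)}{\bar\eta}\cdot\frac{\nu}{1-f}.$$
This proves the formula for $\rho^2$. Comparing with $q=\eta$ at $x=1$ also shows $0<\nu\le1-\gamma$.

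Over all $x\ge0$, the ratio $\sigma^2(q)/V_{\rm err}$ is largest at
$$x^*=\frac{1-f}{f+2(1-f)\gamma},\qquad\text{with value}\qquad\frac1{4\nu\,(f+(1-f)\gamma)}.$$
If $\nu>\frac14$, this value is below $1$ for $f$ near $1$.

Suppose $\nu\le\frac14$. If $x^*\le1$, then $x^*$ is feasible and the value is at least $1$. If $x^*>1$, then $(1-f)(1-\gamma)>\frac12$. The feasible point $x=1$ then gives the ratio $(1-f)(1-\gamma)/\nu>2$. ∎

**Proof of Proposition 6.** We use the translation argument of Bahadur (1964). Let $\epsilon_n(x)\le1$ be the Wasserstein error of the PIT under $\mathcal D^x$. Let $A$ be any bounded measurable set on which $\epsilon_n\to0$ pointwise.

For both metrics, $g$ does not depend on $x$. Hence, with $t_n=t\,o_0/\sqrt n$, the sequence $\mathcal D^{x+t_n}$ is a local perturbation of $\mathcal D^x$ in direction $ts^*$. For each $t$,
$$\int_A\epsilon_n(x+t_n)\,\mathrm dx\le\int_A\epsilon_n(x)\,\mathrm dx+\operatorname{Leb}\big((A+t_n)\setminus A\big)\to0.$$
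Average over a Gaussian $t$ and pass to a subsequence. Then $\epsilon_n(x+t_n)\to0$ for almost every $\langle x,t\rangle\in A\times\mathbb R$.

For almost every $x\in A$, the left side of (12) at $\mathcal D^x$ therefore equals $2\Phi(z)-1$. Taking $V=V_{\rm cap}$ and $L\to\infty$ forces $\rho\ge1$, that is, $f\le R^2(\mathcal D^x)$. ∎

### B.7 Proofs of Proposition 3 and Theorem 7

**Lemma 11.** *For a score-consistent imputer and a score metric, $\sigma_n^2\le\mathbb E[g^2K]+o_P(1)$.*

*Proof.* Partition $[0,1]$ into dyadic intervals closed on the left, with the last also closed on the right. Let $I$ be one of positive probability. By score-consistency, the sums of $q_i$ and of $1-q_i$ over missing points with $S_i\in I$, divided by $n$, tend to $\phi_1\mathbb P[Y=1,S\in I]$ and $\phi_0\mathbb P[Y=0,S\in I]$. Jensen's inequality gives
$$\frac1n\sum_{i\in\overline{\mathcal K}:\,S_i\in I}q_i(1-q_i)\le\mathbb P[S\in I]\;v_\phi\big(\mathbb E[Y\mid S\in I]\big)+o_P(1).$$
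Refine the partition. By martingale convergence, the conditional means tend to $c$ almost surely. Dyadic step functions also approximate $a$ and $g^2$ in $L^1$. It follows that $T_n(q)=t_p+o_P(1)$ and
$$\frac1n\sum_{i\in\overline{\mathcal K}}g(X_i)^2q_i(1-q_i)\le\mathbb E[g^2K]+o_P(1).$$
Since $T_n(q)\to t_p$, the left side is $\sigma_n^2+o_P(1)$. ∎

**Proof of Proposition 3.** When $X=S$, we have $\mathbb E[g^2K]=V_0<V_{\rm err}$. Apply Lemma 11 and (13). ∎

**Proof of Theorem 7.** Under MCAR, $K=fc(1-c)$ and $H=\frac f{1-f}\mathbb E[\eta(1-\eta)\mid S]$. The stated MCAR condition is thus $K\ge H$ almost surely. In both regimes $H>0$.

*Necessity.* Suppose an imputer is valid for all score metrics. Apply (5) to the metric $\frac1n\sum_{i\in\overline{\mathcal K}}\mathbf 1\{S_i\ge x\}y_i$ and let $z\to\infty$. This shows that the imputer is score-consistent.

Every dyadic step function $g(S)$ that is not almost surely zero is the influence of a linear score metric. Lemma 11 and (13) give $\mathbb E[g^2K]\ge V_{\rm err}$, that is,
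$$\mathbb E[g^2(K-H)]\ge\lambda\,(\mathbb E[gH])^2.$$
By density this holds for all bounded $g(S)$. Hence $K\ge H$ almost surely.

Under MNAR, take $g=H/(K-H+x)$ with $x>0$. The left side is at most $\mathbb E[gH]$, so $\mathbb E[H^2/(K-H+x)]\le\Delta$. Letting $x\downarrow0$ gives both parts of the MNAR condition.

*Sufficiency.* Assume the condition and run Algorithm 2. Write $c_B,K_B,H_B$ for the averages of $c,K,H$ over a block.

**Step 1: block estimates.** We have $\frac1n\sum_j\widehat D_j\hat\omega_j=o_P(1)$. So (9) gives
$$N_i=M_iY_i-D_i(Y_i-\hat\omega_i)+o_P(1),$$
uniformly over non-pilot $i$. Given the pilot and the scores, the leading terms are independent and bounded, with means $\phi_1c(S_i)$. Hoeffding's inequality and a union bound give, uniformly in $B$,
$$\frac{N_B}{|B|}=\phi_1c_B+o_P(1),\qquad \frac{m_B}{|B|}=\phi_0(1-c_B)+\phi_1c_B+o_P(1).\tag{14}$$
Hence $\widehat K_B=v_\phi(c_B)+o_P(1)$ uniformly.

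Next, $\frac1n\sum_B\sum_{i\in B}|c(S_i)-c_B|=o_P(1)$. For Lipschitz $c$ this holds because the score ranges of the blocks have total length at most $1$. The general case follows by $L^1$ approximation.

Finally, the $\hat v_i$ differ by $o_P(1)$ on average from the variables $(1-M_i)o_{Y_i}(1+o_{Y_i})(Y_i-\omega(X_i))^2$. Given the scores, these are independent and bounded with means $H(S_i)$. Together these facts give
$$\frac1n\sum_B|B|\big(|\widehat K_B-K_B|+|\widehat H_B-H_B|\big)=o_P(1).\tag{15}$$

**Step 2: no clipping.** Fix $x>0$. The function $\langle u,v\rangle\mapsto u^2/(v+x)$ is convex and locally Lipschitz on $v\ge0$. By (15), Jensen's inequality within blocks, and $K\ge H$,
$$\frac{\hat\lambda}n\sum_B\frac{|B|\widehat H_B^2}{\Lambda_B+x}\le\lambda\,\mathbb E\Big[\frac{H^2}{K-H+x}\Big]+o_P(1).$$
The constant on the right is strictly below $1$. As $x$ was arbitrary, $\hat x=o_P(1)$.

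Each $Z_B$ therefore has conditional variance $O_P(n^{1/3})$, uniformly in $B$, and $\max_B|Z_B|/|B|=o_P(1)$. By (14) and the bounds on $\eta$, w.h.p. no clipping occurs.

**Step 3: the variances agree.** Fix a score metric. Let $a_B$ be the value of $a_{n,i}$ at the first point of $B$, and put $g_B=\nabla h(t_p)\cdot a_B$. By monotonicity,
$$\sum_B\sum_{i\in B}|a_{n,i}-a_B|=O(n^{1/3}).$$
Consequently $T_n(q)=\widehat T+\frac1n\sum_Ba_BZ_B+o_P(n^{-1/2})$, and the middle term is $O_P(n^{-1/2})$. With (11) this gives
$$\sqrt n(Q_n-\mu_n)=n^{-1/2}\sum_iD_ie_g(X_i,Y_i)-n^{-1/2}\sum_Bg_BZ_B+o_P(1).$$

Given the complete data, the second term is centred Gaussian. By (15), its variance is
$$\frac1n\sum_B|B|g_B^2(\Lambda_B+\hat x)-\hat\lambda\Big(\frac1n\sum_B|B|g_B\widehat H_B\Big)^2=\mathbb E[g^2K]-V_{\rm err}+o_P(1).$$
So this term is asymptotically independent of the first term and of (3). By Lemma 9 and Le Cam's lemmas,
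$$\sqrt n(Q_n-\mu_n)\Rightarrow\mathcal N(0,\mathbb E[g^2K])$$
under every local perturbation.

The displayed variance has the same positive limit:
$$\sigma_n^2=\frac1n\sum_B|B|g_B^2\widehat K_B+o_P(1)=\mathbb E[g^2K]+o_P(1).$$
Lemma 1 now gives $U_n\Rightarrow\mathcal U[0,1]$ under every local perturbation. ∎
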